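\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[textwidth=6in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\No}{\mathcal N}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Sharp error of the optimal Gaussian approximation to the posterior in general log-linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a saturated log-linear model with a Diaconis--Ylvisaker prior, Johndrow and Bhattacharya bounded the Kullback--Leibler divergence from the posterior to its best Gaussian approximation by a sum of reciprocal cell counts. Large tables, however, are mostly empty and are analysed with unsaturated models. We determine the divergence to leading order for every log-linear model. It is an explicit sum of third and fourth powers of the entries of a rescaled hat matrix. The only hypothesis is that each log cell mean has small information-based variance, and the error estimate is uniform in the design, the number of cells and the number of parameters. The same sum decides whether any Gaussian approximates the posterior in total variation. In the saturated model, the leading constant $1/2$ of the earlier bound is replaced by the optimal $1/12$. For all two-way interactions among $p$ binary variables with balanced margins, the critical sample size is $p^3$, whereas general Laplace approximation theory requires $p^4$.
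\end{abstract}

\noindent\textit{Keywords:} conjugate prior; contingency table; Kullback--Leibler divergence; leverage; Poincar\'e inequality.

\section{Introduction}
A table that cross-classifies many variables usually has far more cells than observations. Such tables are analysed with log-linear models that retain only some interactions, and the conjugate priors of \citet{DY} are a standard way to regularize them \citep{MLD}. The resulting posterior is known in general only up to a normalizing constant, so credible regions are often based on a Gaussian approximation. One would like to know when this is legitimate.

\citet{JB} studied the saturated model on $d+1$ cells, where the posterior is the log-ratio transform of a Dirichlet law with parameters $\beta_0,\dots,\beta_d$ and total $B$. The closest Gaussian in Kullback--Leibler divergence matches the first two moments; see also \citet{AS80}. Their main theorem states that, if every $\beta_j>1/2$, the minimal divergence is less than
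\begin{equation}\label{eq:JB}
\frac12\sum_{j=0}^d\frac1{\beta_j}+\frac1{6B}.
\end{equation}
The proof uses the closed form of the Dirichlet entropy, which has no counterpart in a general model. The bound is one-sided, and it is small only when every cell is well filled.

Much has been learned about general posteriors with $k$ parameters and $N$ observations. Earlier work on exponential families needed at least $N\gg k^3$ \citep{Gh}, and explicit bounds for such families are given by \citet{FGRS}. \citet{KGB} and \citet{Kb} reduced the requirement to $N\gg k^2$. \citet{Ka} found the leading term of the total variation error of the Laplace approximation and obtained lower bounds, and \citet{KR} found the leading term for Gaussian variational inference. These expansions assume that $k^2/N$, multiplied by operator norms of derivatives of the log posterior, is bounded. Beyond that range, \citet{KK} give expansions and non-Gaussian approximations with additive error of order $k^{L+1}/N^L$ for each fixed $L$, again under bounds on derivative norms. Those norms can grow with the size of a table, and an additive remainder can exceed the error one wants to measure.

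In this article we find the error of the optimal Gaussian approximation for an arbitrary log-linear model. The result is a two-sided finite-sample estimate with the exact leading constant. It has a single hypothesis, which for well-conditioned designs asks that $k/N$ be below a constant, and it allows almost all cells to be empty. It also covers every linear marginal of the posterior. We deduce a necessary and sufficient condition for Gaussian approximation in total variation, and show when that condition can be checked at the posterior mode.

\section{Background}\label{sec:back}
We first describe the models and priors. We then introduce the quantities that govern the approximation, together with a variance inequality on which the later results rest. Proofs are in the Appendix.

\subsection{Log-linear models}
Let $y=(y_0,\dots,y_d)$ be multinomial counts with total $N$. A log-linear model is given by vectors $x_0,\dots,x_d\in\R^k$, $k\ge1$, that do not lie in an affine hyperplane, and has cell probabilities
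\[
\pi_j(\theta)=\frac{\exp(x_j^\T\theta)}{\sum_{l}\exp(x_l^\T\theta)},\qquad\theta\in\R^k .
\]
The model is saturated when $k=d$. All hierarchical and graphical models are of this form, whether or not they are decomposable.

\subsection{Conjugate priors for log-linear models}
A proper Diaconis--Ylvisaker prior has density proportional to $\prod_j\pi_j(\theta)^{\alpha_j}$ with all $\alpha_j>0$. The posterior is
\begin{equation}\label{eq:post}
p(\theta;\beta)\propto\prod_{j=0}^d\pi_j(\theta)^{\beta_j},\qquad\beta=\alpha+y,\quad B=\sum_j\beta_j .
\end{equation}
Expectations refer to this law unless stated otherwise. Let $w_j=B\,E\pi_j(\theta)$ be the posterior mean fitted counts, and set
\begin{equation}\label{eq:K}
\bar x=\frac1B\sum_jw_jx_j,\quad F=\sum_jw_j(x_j-\bar x)(x_j-\bar x)^\T,\quad K_{ij}=(x_i-\bar x)^\T F^{-1}(x_j-\bar x).
\end{equation}
Our small parameter is
\[
v=\max_jv_j,\qquad v_j=B^{-1}+K_{jj}.
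\]
Here $v_j$ is the usual information-based variance of the $j$th log cell mean. The products $w_jv_j$ are leverages, so they lie in $[0,1]$ and sum to $k+1$. Hence
\[
(k+1)/B\le v\le1/\min_jw_j .
\]
The upper bound is often very loose. If the entries of the $x_j$ lie in $[-1,1]$ and $F\succeq\lambda BI$, then $v\le(1+4k/\lambda)/B$, however small the individual counts may be.

It is convenient to restore the intercept. Let $G\sim\mathrm{Gamma}(B,1)$ be independent of $\theta$, and put
\[
\eta=\Big(\log G-\log\sum_le^{x_l^\T\theta},\ \theta\Big),\qquad a_j=(1,x_j),\qquad W_j=e^{a_j^\T\eta}=G\pi_j(\theta).
\]
Then $EW_j=w_j$. The map $(\log G,\theta)\mapsto\eta$ has unit Jacobian, so $\eta\in\R^{k+1}$ has density proportional to
\begin{equation}\label{eq:pois}
\prod_jW_j^{\beta_j}e^{-W_j}.
\end{equation}
Up to a shift of the intercept, this is the conjugate posterior under Poisson sampling. Write $H=\sum_jw_ja_ja_j^\T$.

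\begin{proposition}\label{prop:gap}
Suppose $v<1/4$ and let $\kappa_0=2/\{1+(1-4v)^{1/2}\}<2$. Then, for smooth $f$,
\[
\var f(\eta)\le\kappa_0\,E(\nabla f^\T H^{-1}\nabla f).
\]
Moreover $w_jE(W_j^{-1})\le(1-\kappa_0v_j)^{-1}$ for every $j$, and $F^{-1}\preceq\cov(\theta)\preceq\kappa_0F^{-1}$.
\end{proposition}

\section{Main results}\label{sec:main}
Write $D$ for the Kullback--Leibler divergence and, for a random vector $Y$, let
\[
J(Y)=\inf_{\mu,\Sigma}D\{\mathrm{law}(Y)\,\|\,\No(\mu,\Sigma)\}.
\]
The infimum is attained at the mean and covariance of $Y$. The functional $J$ is affine invariant and does not increase under surjective linear maps. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Define
\begin{equation}\label{eq:Delta}
\Delta=\sum_{i,j=0}^dw_iw_j\Big(\frac{K_{ij}^3}{12}+\frac{K_{ij}^4}{48}\Big).
\end{equation}
The cubic and quartic parts are squared tensor norms, so both are nonnegative. Let $\Delta_+$ be the same sum with $K_{ij}+B^{-1}$ in place of $K_{ij}$. For an $r\times k$ matrix $M$ of rank $r$, let $\Delta_M$ be the same sum with $z_i^\T z_j$ in place of $K_{ij}$, where
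\[
z_j=(MF^{-1}M^\T)^{-1/2}MF^{-1}(x_j-\bar x).
\]

\begin{theorem}\label{thm:main}
Consider any log-linear model and any $\beta$ with positive entries.
\begin{enumerate}
\item[(i)] If $v<1/4$, then
\[
J(\theta)\le J(\eta)\le\frac1{2-6v}\sum_jw_jv_j^2\le\frac{(k+1)v}{2-6v}.
\]
\item[(ii)] If $v\le1/64$, then
\begin{align}
\big|J(\theta)^{1/2}-\Delta^{1/2}\big|&\le Cv^{1/2}(\Delta+k/B)^{1/2},\label{eq:mult}\\
\big|J(\eta)/\Delta_+-1\big|&\le Cv^{1/2}.\label{eq:rel}
\end{align}
\item[(iii)] If $v\le1/64$, then for every $M$ as above,
\[
\big|J(M\theta)^{1/2}-\Delta_M^{1/2}\big|\le Cv^{1/2}\min(\Delta+k/B,\ rv)^{1/2}.
\]
In particular, $J(M\theta)\le(1/12+Cv^{1/2})\,rv$.
\end{enumerate}
\end{theorem}

Part (i) extends \eqref{eq:JB} to all models, since $w_jv_j^2=1/\beta_j$ in the saturated case. Part (ii) is the main assertion. Under Poisson sampling it gives the divergence with vanishing relative error as $v\to0$, whether the divergence is small or large. Under multinomial sampling, removing the intercept adds the term $C(vk/B)^{1/2}\le Cv$ to the error in \eqref{eq:mult}. Part (iii) and Pinsker's inequality show that the moment-matched credible interval for any contrast has posterior probability within $Cv^{1/2}$ of its nominal level, even when the joint posterior is far from Gaussian.

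The coefficients $1/12$ and $1/48$ are those of the classical cumulant approximation to negentropy \citep{JS}. Rigorous expansions of this kind for sums of independent vectors in fixed dimension are due to \citet{BCG}. The point of Theorem~\ref{thm:main} is that two terms suffice, uniformly over all designs and dimensions.

The proof never restricts the posterior to a neighbourhood of its mode, since that would require controlling all cells at once. Instead, Proposition~\ref{prop:gap} shows that the gradient of the log density of $\eta$ is close in mean square to a cubic polynomial. The remainder is small relative to $\Delta_+$ because it involves fifth powers of $K_{ij}+B^{-1}$, which are dominated term by term by $v$ times the fourth powers. We then show that suitably centred polynomials behave like Hermite polynomials under conditioning, and evaluate the divergence by de Bruijn's identity.

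A large divergence does not by itself rule out a good approximation in total variation. For these posteriors it does.

\begin{corollary}\label{cor:tv}
Let $\tau^*$ be the infimum of the total variation distance between \eqref{eq:post} and a Gaussian law. If $v\le c$, then
\[
c\min(1,\Delta^{1/2})-Cv\le\tau^*\le\Delta^{1/2}+Cv.
\]
Along any sequence of models and data with $v\to0$, the conditions $\tau^*\to0$, $J(\theta)\to0$ and $\Delta\to0$ are equivalent.
\end{corollary}

The counts $w_j$ are posterior expectations. They can often be replaced by the ordinary fitted counts $\hat w_j=B\pi_j(\hat\theta)$, where $\hat\theta$ is the mode of \eqref{eq:post}. Let $\hat v$ and $\hat\Delta$ be computed from $\hat w$.

\begin{proposition}\label{prop:mode}
If $k\hat v^2\le c$, then $v\le2\hat v$ and
\[
|\Delta^{1/2}-\hat\Delta^{1/2}|\le Ck^{1/2}\hat v\,(\hat\Delta^{1/2}+\hat v^{1/2}).
\]
\end{proposition}

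When $\hat v\asymp k/B$, one model fit therefore checks the hypothesis and evaluates the criterion, provided $B\gg k^{3/2}$. Finally, in the saturated model $\Delta_+$ is itself an upper bound, over the whole range in which \eqref{eq:JB} was proved.

\begin{proposition}\label{prop:sat}
In the saturated model with all $\beta_j\ge1/2$,
\[
J(\theta)<\sum_{j=0}^d\Big(\frac1{12\beta_j}+\frac1{48\beta_j^2}\Big)\le\frac18\sum_{j=0}^d\frac1{\beta_j}.
\]
\end{proposition}

\section{Examples}
\begin{example}[Saturated model]
Here $w=\beta$, $K_{ij}=\delta_{ij}/\beta_j-1/B$ and $v=1/\min_j\beta_j$. For $v\le1/64$, \eqref{eq:mult} gives
\[
\Big|J(\theta)-\frac1{12}\Big(\sum_j\frac1{\beta_j}-\frac{3d+1}B\Big)\Big|\le Cv^{1/2}\sum_j\frac1{\beta_j}.
\]
Since $\sum_j\beta_j^{-1}\ge(d+1)^2/B$, the constant $1/12$ in Proposition~\ref{prop:sat} cannot be lowered. As $d\to\infty$ and $v\to0$, the ratio of \eqref{eq:JB} to $J(\theta)$ tends to six.
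\end{example}

\begin{example}[Balanced binary tables]\label{ex:bal}
Index the cells by $j\in\{-1,1\}^p$. Let $\mathcal S$ be a family of $k$ nonempty sets of variables, and let $x_j$ have entries $\prod_{l\in S}j_l$ for $S\in\mathcal S$. Suppose the margins are balanced, meaning that $\sum_j\beta_jx_j=0$. The posterior is then invariant under reversing the coding of any variable. Hence $w_j=2^{-p}B$, $F=BI$, $v=(k+1)/B$ and
\[
\Delta=\frac{n_3}{12B}+\frac{n_4}{48B^2},
\]
where $n_m$ counts the ordered $m$-tuples from $\mathcal S$ in which every variable occurs an even number of times. Let $p\to\infty$ with $k/B\to0$.

Take first all main effects and two-way interactions. Then $k=p(p+1)/2$, and $\mathcal S$ corresponds to the edges of a complete graph on $p+1$ vertices. Counting triangles gives $n_3=p^3-p$. Counting four-cycles and repeated edges gives $n_4=O(p^4)$. Thus
\[
J(\theta)\sim\frac{p^3}{12B},
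\]
and some Gaussian approximates the posterior in total variation if and only if $B/p^3\to\infty$. The fourth derivative of the log-partition function along a coordinate is $-2$ at the mode, so the hypotheses of \citet{Ka} and \citet{KR} require $B\gtrsim k^2\asymp p^4$.

The quartic term in \eqref{eq:Delta} cannot be dropped. If $\mathcal S$ consists of all sets of odd size, then $n_3=0$, $n_4=k^3$ and $J(\theta)\sim k^3/(48B^2)$.
\end{example}

\begin{example}[Random data]\label{ex:random}
Exact balance is not needed. In the two-way interaction model, take $\alpha_j=2^{-p}$ and draw $N$ observations independently and uniformly. If $p\to\infty$ and $N/p^3\to\infty$, then
\[
J(\theta)=\{1+o_P(1)\}\frac{p^3}{12N};
\]
see Appendix~\ref{app:mode}. With $N\approx p^{7/2}$, the posterior is asymptotically Gaussian although $k^2/N\to\infty$ and almost every cell is empty.
\end{example}

\section{Discussion}
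Once each log cell mean is well determined, the distance from a log-linear posterior to the Gaussian family is governed by $\Delta$. Models with the same number of parameters can have very different values of $\Delta$, so no condition on $k$ and $N$ alone is both necessary and sufficient.

We have not tracked the constant in parts (ii) and (iii) of Theorem~\ref{thm:main}, so numerical guarantees should be taken from part (i) or Proposition~\ref{prop:sat}. Also, the optimal Gaussian has no closed form in a general model. The proof shows that \eqref{eq:mult} remains true for the divergence to $\No(E\theta,F^{-1})$, but the posterior mean must still be computed. It would be useful to know how cheaply this can be done when only $v$ is assumed small.

\appendix
\section{Log-linear model details}\label{app:details}
We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the $L^2$ norm, and $\|\cdot\|_4$ for the $L^4$ norm. The density \eqref{eq:pois} is log-concave and $W_j\le G$. Every polynomial in $\eta$ and the $W_j$ is therefore integrable, which justifies the integrations by parts below. The first of these gives
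\begin{equation}\label{eq:margins}
\sum_jw_ja_j=\sum_j\beta_ja_j .
\end{equation}
By block inversion, the lower right block of $H^{-1}$ is $F^{-1}$, the last $k$ entries of $H^{-1}a_j$ are $F^{-1}(x_j-\bar x)$, and $a_i^\T H^{-1}a_j=B^{-1}+K_{ij}$.

Standardize by setting
\[
\xi=H^{1/2}(\eta-E\eta),\qquad b_j=H^{-1/2}a_j,\qquad U_j=W_j/w_j=e^{b_j^\T\xi}/Ee^{b_j^\T\xi}.
\]
Let $e^{-V}$ be the density of $\xi$. Then $|b_j|^2=v_j$ and, for $m\ge2$,
\begin{equation}\label{eq:frame}
\sum_jw_jb_jb_j^\T=I,\qquad\nabla^mV=\sum_jW_jb_j^{\otimes m},\qquad\sum_jw_j|b_i^\T b_j|^m\le v^{m-1}.
\end{equation}
The inequality follows from the first identity and $|b_i^\T b_j|\le v$. Integration by parts gives
\begin{equation}\label{eq:ibp}
E\nabla V=0,\qquad E(\nabla V\,\xi^\T)=I,\qquad E(\nabla V\,\nabla V^\T)=E\nabla^2V=I .
\end{equation}
In particular, $\cov(\xi)-I=\cov(\xi-\nabla V)\succeq0$.

The sums $\sigma_m=\sum_{i,j}w_iw_jK_{ij}^m$ satisfy $\sigma_0=B^2$, $\sigma_1=0$ and $\sigma_2=k$. The binomial theorem therefore gives, for $B\ge1$,
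\begin{equation}\label{eq:plus}
\Delta_+=\Delta+\frac{3k+1+\sigma_3}{12B}+\frac{6k+1}{48B^2}\le C(\Delta+k/B).
\end{equation}
Given $M$, let $\Pi=(MF^{-1}M^\T)^{-1/2}(0,M)H^{-1/2}$. The block formulas show that
\begin{equation}\label{eq:Pi}
\Pi\Pi^\T=I_r,\qquad\Pi b_j=z_j,\qquad\Pi\xi=(MF^{-1}M^\T)^{-1/2}M(\theta-E\theta).
\end{equation}
Finally, let $L=\{(a_j^\T z)_{j=0}^d:z\in\R^{k+1}\}\subseteq\R^{d+1}$ be the model space.

\section{Proof of Proposition \ref{prop:gap}}
A law has Poincar\'e constant at most $\kappa$ if $\var f\le\kappa E|\nabla f|^2$ for all locally Lipschitz $f$. We use two results from \citet{BL}. The first is Pr\'ekopa's theorem that marginals of log-concave functions are log-concave. The second is that a density $e^{-V}$ with $\nabla^2V\succ0$ satisfies $\var f\le E\{\nabla f^\T(\nabla^2V)^{-1}\nabla f\}$.

The next lemma is a matrix form of the harmonic mean bound of \citet{Ve}; see also \citet{CG}. A similar eigenfunction argument is used by \citet{Kl}.

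\begin{lemma}\label{lem:harm}
If $e^{-V}$ is a smooth density with $\nabla^2V\succ0$ and $E\{(\nabla^2V)^{-1}\}\preceq\kappa I$, its Poincar\'e constant is at most $\kappa$.
\end{lemma}
\begin{proof}
We may assume that $V$ is uniformly convex, by adding $\epsilon|x|^2$ and then letting $\epsilon\to0$. The operator $\mathcal Lf=\nabla V^\T\nabla f-\dv\nabla f$ then has discrete spectrum, and smooth compactly supported functions form a core \citep{BGL}. Let $\lambda>0$ be its spectral gap, and put $Q(f)=E(\nabla f^\T\nabla^2V\,\nabla f)$. Bochner's identity and the Poincar\'e inequality for each $\partial_if$ give
\[
\|\mathcal Lf\|^2=\|\nabla^2f\|^2+Q(f)\ge\lambda(\|\nabla f\|^2-|E\nabla f|^2)+Q(f).
\]
By Fatou's lemma this inequality extends from the core to an eigenfunction $f$ with eigenvalue $\lambda$. For that function $\|\mathcal Lf\|^2=\lambda\|\nabla f\|^2$, so $0<Q(f)\le\lambda|E\nabla f|^2$. By Cauchy--Schwarz, $|E\nabla f|^2\le\kappa Q(f)$. Hence $\lambda\kappa\ge1$.
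\end{proof}

We also need a standard consequence of the Poincar\'e inequality \citep{AS94}.

\begin{lemma}\label{lem:exp}
If the Poincar\'e constant is at most $\kappa$, $Ef=0$ and $\kappa|\nabla f|^2\le t<1$, then $Ee^f\le(1-t)^{-1/2}$.
\end{lemma}
\begin{proof}
By truncation we may take $f$ bounded. The Poincar\'e inequality for $e^{f/2}$ gives $Ee^f\le(1-t/4)^{-1}(Ee^{f/2})^2$. Iterating,
\[
(Ee^f)^{-2}\ge\prod_{m\ge1}(1-4^{-m}t)^{2^m}\ge1-t\sum_{m\ge1}2^{-m}=1-t.\qedhere
\]
\end{proof}

\emph{Step 1: a self-bounding inequality.} Let $\kappa=\max_jEU_j^{-1}\in[1,\infty]$. By \eqref{eq:frame} and Cauchy--Schwarz, for all vectors $u,z$,
\[
(u^\T z)^2=\Big\{\sum_jw_j(b_j^\T u)(b_j^\T z)\Big\}^2\le(z^\T\nabla^2V\,z)\sum_jw_jU_j^{-1}(b_j^\T u)^2 .
\]
Taking $z=(\nabla^2V)^{-1}u$ yields
\begin{equation}\label{eq:GM}
(\nabla^2V)^{-1}\preceq\sum_jw_jU_j^{-1}b_jb_j^\T .
\end{equation}
By Lemma~\ref{lem:harm}, $\xi$ has Poincar\'e constant at most $\kappa$. If $\kappa v<1$, Lemma~\ref{lem:exp} gives
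\begin{equation}\label{eq:self}
EU_j^{-1}=Ee^{b_j^\T\xi}\,Ee^{-b_j^\T\xi}\le(1-\kappa v_j)^{-1},\qquad\text{so}\qquad\kappa(1-\kappa v)\le1 .
\end{equation}
Since $v<1/4$, this excludes $\kappa=2$, and it shows that $\kappa<2$ implies $\kappa\le\kappa_0$. Together with $\cov(\xi)\succeq I$, this proves the proposition once we know that $\kappa<2$. We establish that by a deformation.

\emph{Step 2: a path along which the mean counts scale exactly.} For $s\ge1$ and offsets $\gamma\in\R^{d+1}$, now let $W_j=\exp(a_j^\T\eta+\gamma_j)$ and
\[
\Phi(s,\gamma)=\int\prod_jW_j^{sw_j}e^{-W_j}\,d\eta .
\]
For the rest of this appendix, expectations refer to the normalized integrand. The function $\Phi$ is smooth and is invariant under translation of $\gamma$ by $L$. Each function $sw_jt-e^t$ tends to $-\infty$ at least linearly as $|t|\to\infty$, so $\Phi(s,\gamma)\to0$ as $|\gamma|\to\infty$ in $L^\perp$.

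We have $\partial\log\Phi/\partial\gamma_j=sw_j-EW_j$. By the Brascamp--Lieb inequality, the second derivative of $\log\Phi$ in a direction $u$ of the offsets is
\[
\var\Big(\sum_ju_jW_j\Big)-E\sum_ju_j^2W_j\le-E\min_z\sum_jW_j(u_j-a_j^\T z)^2,
\]
which is negative for $u\notin L$. Hence $\Phi(s,\cdot)$ has a unique critical point $\gamma(s)$ in $L^\perp$, and $\gamma(s)$ is continuous by the implicit function theorem. There $EW_j=sw_j$ for all $j$. By \eqref{eq:margins}, $\gamma(1)=0$ and the law at $s=1$ is \eqref{eq:pois}.

Let $\kappa(s)=\max_jsw_jEW_j^{-1}$ along this path. Step 1 is unaffected by offsets and applies with $v/s$ in place of $v$. Thus $\kappa(s)\ne2$ for all $s\ge1$.

\emph{Step 3: continuity.} Let $Z(b,\gamma)=\int\exp(b^\T\eta-\sum_iW_i)\,d\eta$. If $b$ is interior to the cone generated by the $a_i$, then $Z$ is finite and continuous at $(b,\gamma)$ by dominated convergence. Otherwise there is $u\ne0$ with $b^\T u\ge0$ and all $a_i^\T u\le0$. The integrand is then nondecreasing along $u$, so $Z=\infty$. Since $Z$ is lower semicontinuous by Fatou's lemma, it is continuous as a map into $(0,\infty]$. With $b=s\sum_iw_ia_i$ and $\gamma=\gamma(s)$,
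\[
EW_j^{-1}=e^{-\gamma_j}Z(b-a_j,\gamma)/Z(b,\gamma).
\]
So $\kappa(s)$ is continuous as a map into $[1,\infty]$.

\emph{Step 4: large $s$.} Suppose $sw_j>1$. Let $f$ be the density of $W_j$ and $g$ the $\mathrm{Gamma}(sw_j,1)$ density, which has the same mean. By Pr\'ekopa's theorem, $f(t)/g(t)$ is log-concave in $\log t$, so $\{f\ge g\}$ is an interval. If that interval is a point or extends to $0$ or $\infty$, equality of masses and means forces $f=g$. Otherwise let $\ell$ be the affine function agreeing with $1/t$ at its endpoints. Then $\{1/t-\ell(t)\}\{f(t)-g(t)\}\le0$ everywhere and $\int\ell(f-g)=0$. In either case
\[
EW_j^{-1}\le\int t^{-1}g(t)\,dt=(sw_j-1)^{-1}.
\]
Thus $\kappa(s)\to1$ as $s\to\infty$. By Steps 2 and 3, $\kappa(1)<2$. \qed

\section{Proof of main results}
\subsection{Preliminaries}
Under any log-concave law, in any dimension, polynomials $f$ of degree at most four satisfy
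\begin{equation}\label{eq:CW}
\|f\|_4\le C\|f\|;
\end{equation}
see \citet{CW}. For a random vector $Y$ with density $p_Y$ and finite second moments, let $\mathcal I(Y)=E|\nabla\log p_Y(Y)+Y|^2$. Put $Y_t=tY+(1-t^2)^{1/2}Z$, where $Z$ is an independent standard Gaussian vector. The Gaussian logarithmic Sobolev inequality and de Bruijn's identity \citep{BGL} state that
\begin{equation}\label{eq:dB}
D\{Y\,\|\,\No(0,I)\}\le\tfrac12\mathcal I(Y),\qquad D\{Y\,\|\,\No(0,I)\}=\int_0^1\mathcal I(Y_t)\,\frac{dt}t .
\end{equation}

For polynomials on $\R^n$, the Fischer inner product is
\[
\langle f,h\rangle_*=\sum_{m\ge0}\frac1{m!}\langle\nabla^mf(0),\nabla^mh(0)\rangle .
\]
It is rotation invariant, distinct monomials are orthogonal, and $\partial_i$ is adjoint to multiplication by the $i$th coordinate. If $f$ is homogeneous of degree $m$, then $\|\nabla f\|_*^2=m\|f\|_*^2$ and $\langle(b^\T x)^m,f\rangle_*=m!\,f(b)$.

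Given a random vector $X$ with all moments finite, let $\A$ be the inverse of the unitriangular map $f\mapsto Ef(\cdot+X)$ on polynomials. It sends monomials to the Appell polynomials of $X$, and it satisfies
\[
\partial_i\A f=\A\partial_if,\qquad E\A f(X)=f(0).
\]
If $f$ depends only on a linear image of $x$, so does $\A f$, and it can be computed from the corresponding marginal law. Appell polynomials also appear in recent proofs of the Kannan--Lov\'asz--Simonovits conjecture \citep{BKL,BK}, whose results we do not need. We apply $\A$ and the Poincar\'e inequality componentwise to vectors and tensors.

\begin{lemma}\label{lem:appell}
Let $X$ have a smooth log-concave density $e^{-V}$ on $\R^n$, where the derivatives of $V$ have moments of all orders. Suppose that the Poincar\'e constant is at most $2$, and that
\begin{equation}\label{eq:hess}
\|(\nabla^2V-I)\phi\|\le\epsilon\|\phi\|
\end{equation}
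for all polynomial vector fields $\phi$ of degree at most two. Then the following hold for scalar or vector-valued polynomials.
\begin{enumerate}
\item[(a)] $\|\A f\|\le C\|f\|_*$ if $\deg f\le4$.
\item[(b)] $|E\{(\A f)^\T\A h\}-\langle f,h\rangle_*|\le C\epsilon\|f\|_*\|h\|_*$ if $\deg f,\deg h\le3$.
\item[(c)] $\big|\,\|E(\A f\mid PX)\|-\|f\circ P\|_*\big|\le C\epsilon\|f\|_*$ if $\deg f\le3$ and $P$ is an orthogonal projection.
\end{enumerate}
\end{lemma}
\begin{proof}
The vector-valued statements follow from the scalar ones by Cauchy--Schwarz and the triangle inequality. Part (a) follows by induction from $\|\A f\|^2\le f(0)^2+2\|\A\nabla f\|^2$.

Let $\delta\phi=\phi^\T\nabla V-\dv\phi$, so that $E(h\,\delta\phi)=E(\phi^\T\nabla h)$. For a polynomial vector field $g$ of degree at most two, put $\mathcal R(g)=\delta(\A g)-\A(x^\T g)$. Both terms have mean zero, and differentiation gives
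\[
\partial_i\mathcal R(g)=\mathcal R(\partial_ig)+\{(\nabla^2V-I)\A g\}_i .
\]
Hence $\|\mathcal R(g)\|^2\le4\sum_i\|\mathcal R(\partial_ig)\|^2+4\epsilon^2\|\A g\|^2$. Since $\sum_i\|\partial_ig\|_*^2\le2\|g\|_*^2$, induction on the degree and (a) yield
\begin{equation}\label{eq:create}
\|\delta(\A g)-\A(x^\T g)\|\le C\epsilon\|g\|_* .
\end{equation}

For (b), we may take $f$ homogeneous of degree $m$ and use induction on $m$. For $m=0$ the two inner products are equal. For $m\ge1$ write $f=x^\T g$ with $g=\nabla f/m$. By \eqref{eq:create} and (a), $E(\A f\,\A h)$ differs by at most $C\epsilon\|f\|_*\|h\|_*$ from
\[
E\{\delta(\A g)\,\A h\}=E\{(\A g)^\T\A\nabla h\}.
\]
By the induction hypothesis, this differs by at most $C\epsilon\|f\|_*\|h\|_*$ from $\langle g,\nabla h\rangle_*=\langle f,h\rangle_*$.

For (c), choose orthonormal coordinates $(y,y')$ in which $P(y,y')=(y,0)$. Write $f=f\circ P+f_1+f_2+f_3$, with $f_m$ homogeneous of degree $m$ in $y'$, and let $g=\sum_{m=1}^3(0,\nabla_{y'}f_m)/m$. Then
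\[
x^\T g=f-f\circ P,\qquad\|g\|_*^2=\sum_m\|f_m\|_*^2/m\le\|f\|_*^2 .
\]
The field $\A g$ has no $y$ component, so $\delta(\A g)$ is orthogonal to all test functions of $y$. That is, $E\{\delta(\A g)\mid PX\}=0$. Also $\A(f\circ P)$ is a function of $PX$. Therefore \eqref{eq:create} gives
\[
\|E(\A f\mid PX)-\A(f\circ P)\|\le C\epsilon\|f\|_* .
\]
By (b), $\|\A(f\circ P)\|$ differs from $\|f\circ P\|_*$ by at most $C\epsilon\|f\circ P\|_*\le C\epsilon\|f\|_*$.
\end{proof}

\begin{lemma}\label{lem:verify}
Let $v\le1/64$, and let $Z$ be a standard Gaussian vector of any dimension, independent of $\xi$. Then $EU_j^4\le2^{1/2}$ for all $j$, and $X=(\xi,Z)$ satisfies the hypotheses of Lemma~\ref{lem:appell} with $\epsilon=Cv^{1/2}$.
\end{lemma}
\begin{proof}
The Poincar\'e constant is at most $2$ by Proposition~\ref{prop:gap} and tensorization. Jensen's inequality and Lemma~\ref{lem:exp} give $EU_j^4\le Ee^{4b_j^\T\xi}\le(1-32v)^{-1/2}\le2^{1/2}$. Since $\nabla U_j=U_jb_j$, we have $\var U_j\le Cv$. The Poincar\'e inequality for $(U_j-1)^2$ then gives
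\[
\|U_j-1\|_4^4\le8vE\{(U_j-1)^2U_j^2\}+Cv^2\le Cv\|U_j-1\|_4^2+Cv^2,
\]
so $\|U_j-1\|_4^2\le Cv$.

Pad the $b_j$ with zeros in the coordinates of $Z$. The Hessian of the potential of $X$ is $I+\sum_jw_j(U_j-1)b_jb_j^\T$. Because $\sum_jw_jb_jb_j^\T\preceq I$, we have $|\sum_jw_jt_jb_j|^2\le\sum_jw_jt_j^2$ for all real $t_j$. By \eqref{eq:CW}, the square of the left side of \eqref{eq:hess} is at most
\[
\sum_jw_j\|U_j-1\|_4^2\,\|b_j^\T\phi\|_4^2\le Cv\sum_jw_j\|b_j^\T\phi\|^2\le Cv\|\phi\|^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We begin with (i). Let $\Sigma=\cov(\xi)$. The first inequality in \eqref{eq:dB}, applied to $\Sigma^{-1/2}\xi$, and \eqref{eq:ibp} give
\[
2J(\eta)\le E|\Sigma^{1/2}\nabla V-\Sigma^{-1/2}\xi|^2=\tr\Sigma-(k+1).
\]
By the Brascamp--Lieb inequality, \eqref{eq:GM} and Proposition~\ref{prop:gap}, the right side is at most
\[
\sum_jw_jv_j(EU_j^{-1}-1)\le\frac{\kappa_0}{1-\kappa_0v}\sum_jw_jv_j^2=\kappa_0^2\sum_jw_jv_j^2 .
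\]
Now $\kappa_0^{-2}=\{1-2v+(1-4v)^{1/2}\}/2\ge1-3v$, and $\theta$ is a linear image of $\eta$. This proves (i).

For (ii) and (iii), let $\Pi$ be any $r\times(k+1)$ matrix with $\Pi\Pi^\T=I_r$. Put
\[
Y=\Pi\xi,\quad z_j=\Pi b_j,\quad T_m=\sum_jw_jz_j^{\otimes m},\quad\Delta_\Pi=\frac{|T_3|^2}{12}+\frac{|T_4|^2}{48},\quad\zeta^2=v\min(\Delta_+,rv).
\]
We shall prove that
\begin{equation}\label{eq:goal}
|J(Y)^{1/2}-\Delta_\Pi^{1/2}|\le C\zeta .
\end{equation}
Taking $\Pi=I$ gives \eqref{eq:rel}. Taking $\Pi$ as in \eqref{eq:Pi} and using \eqref{eq:plus} gives the first assertion of (iii), whose case $M=I$ implies \eqref{eq:mult}. The second assertion of (iii) then follows from $|T_m|^2\le v^{m-2}\sum_{i,j}w_iw_j(z_i^\T z_j)^2=rv^{m-2}$.

\emph{Step 1: polynomial approximation of the score.} Let $X=(\xi,Z)$ with $Z\sim\No(0,I_r)$, and define the $\R^r$-valued functions
\[
\rho=\Pi(\nabla V-\xi),\qquad q=\sum_jw_jz_j\Big\{\frac{(b_j^\T\xi)^2}2+\frac{(b_j^\T\xi)^3}6\Big\}.
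\]
From $|z_i^\T z_j|\le(|z_i|^2+|z_j|^2)/2$, $\sum_iw_i|z_i|^2=r$ and \eqref{eq:frame}, we have
\begin{equation}\label{eq:schur}
\sum_{i,j}w_iw_j|z_i^\T z_j|\,|b_i^\T b_j|^m\le rv^{m-1}\qquad(m\ge2).
\end{equation}
Now $\|q\|_*^2=\sum_{m=2}^3|\sum_jw_jz_j\otimes b_j^{\otimes m}|^2/m!$. This is at most $C\Delta_+$ because $\Pi$ is a contraction, and at most $Crv$ by \eqref{eq:schur}. Thus
\begin{equation}\label{eq:q}
v^{1/2}\|q\|_*\le C\zeta .
\end{equation}
By \eqref{eq:frame} and \eqref{eq:ibp}, $E\nabla^m\rho=\nabla^mq(0)=E\nabla^m\A q$ for $m=0,1,2,3$. Four applications of the Poincar\'e inequality give
\begin{align}
\|\rho-\A q\|^2\le16\|\nabla^4\rho\|^2&=16\sum_{i,j}E(W_iW_j)(z_i^\T z_j)(b_i^\T b_j)^4\notag\\
&\le C\sum_{i,j}w_iw_j|z_i^\T z_j|(b_i^\T b_j)^4\le C\min(v\Delta_+,rv^3)\le C\zeta^2.\label{eq:rem}
\end{align}
The second line uses the moment bound in Lemma~\ref{lem:verify}, $|z_i^\T z_j|\le v$ and \eqref{eq:schur}.

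\emph{Step 2: divergence from the standard Gaussian.} For $0<t<1$ let $R=(t\Pi,\,(1-t^2)^{1/2}I_r)$. Then $Y_t=RX$, $RR^\T=I_r$, and $P=R^\T R$ is an orthogonal projection. Integration by parts gives
\[
-\nabla\log p_{Y_t}(Y_t)=E\{t\Pi\nabla V+(1-t^2)^{1/2}Z\mid Y_t\}.
\]
Subtracting $Y_t$ shows that $\mathcal I(Y_t)=t^2\|E(\rho\mid Y_t)\|^2$. In the orthonormal coordinates $y=Rx$ on the range of $P$,
\[
q\circ P=\sum_jw_jz_j\Big\{\frac{t^2(z_j^\T y)^2}2+\frac{t^3(z_j^\T y)^3}6\Big\},\qquad\|q\circ P\|_*^2=\frac{t^4|T_3|^2}2+\frac{t^6|T_4|^2}6 .
\]
By Lemma~\ref{lem:appell}(c), \eqref{eq:q} and \eqref{eq:rem},
\[
\big|\,\|E(\rho\mid Y_t)\|-\|q\circ P\|_*\big|\le C\zeta
\]
uniformly in $t$. Since $\int_0^1t\|q\circ P\|_*^2\,dt=\Delta_\Pi$, de Bruijn's identity and the triangle inequality in $L^2(t\,dt)$ yield
\begin{equation}\label{eq:std}
\big|D\{Y\,\|\,\No(0,I)\}^{1/2}-\Delta_\Pi^{1/2}\big|\le C\zeta .
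\end{equation}

\emph{Step 3: matching the covariance.} Lemma~\ref{lem:appell}(a),(b), \eqref{eq:q} and \eqref{eq:rem} show that every polynomial map $g:\R^r\to\R^r$ of degree at most three satisfies
\begin{equation}\label{eq:test}
|E\{\rho^\T\A g(Y)\}-\langle q,g\circ\Pi\rangle_*|\le C\zeta\|g\|_* .
\end{equation}
Let $\Sigma_Y=\cov(Y)\succeq I$. By \eqref{eq:ibp}, $E(\rho Y^\T)=I-\Sigma_Y$. For $g(y)=(I-\Sigma_Y)y$ we have $\A g=g$ and $\langle q,g\circ\Pi\rangle_*=0$. Hence \eqref{eq:test} gives $|\Sigma_Y-I|\le C\zeta$. If $\lambda_i\ge1$ are the eigenvalues of $\Sigma_Y$, then
\[
0\le D\{Y\,\|\,\No(0,I)\}-J(Y)=\tfrac12\sum_i(\lambda_i-1-\log\lambda_i)\le\tfrac14|\Sigma_Y-I|^2\le C\zeta^2 .
\]
With \eqref{eq:std}, this proves \eqref{eq:goal}. \qed

\subsection{Proof of Corollary \ref{cor:tv}}
The upper bound follows from Pinsker's inequality, \eqref{eq:mult} and $k/B\le v$. The equivalences follow from the two bounds and \eqref{eq:mult}. It remains to prove the lower bound.

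Keep the preceding notation with $M=I$, so that $\Delta_\Pi=\Delta$ and $\zeta\le C(v\Delta)^{1/2}+Cv$. We may assume that $\Delta^{1/2}$ exceeds a large multiple of $v$, since otherwise there is nothing to prove. For small $v$, the ratio $\zeta/\Delta^{1/2}$ is then below any prescribed absolute constant, and $J(Y)\le4\Delta$.

Let $\Lambda$ be the cumulant generating function of $Y$ and $\Lambda_m=\nabla^m\Lambda(0)$. As formal power series in $t$, $\A e^{t^\T y}=e^{t^\T y-\Lambda(t)}$, and so $E(Y\A e^{t^\T Y})=\nabla\Lambda(t)$. For a symmetric tensor $S$ of order $m\in\{3,4\}$, let $g(y)=S(\cdot,y,\dots,y)$. Then
\[
E\{Y^\T\A g(Y)\}=\langle S,\Lambda_m\rangle,\qquad E\{(\Pi\nabla V)^\T\A g(Y)\}=(\dv g)(0)=0,
\]
and $\langle q,g\circ\Pi\rangle_*=\langle S,T_m\rangle$. Thus \eqref{eq:test} gives $|\Lambda_m+T_m|\le C\zeta$, whence $|\Lambda_3|+|\Lambda_4|\ge c\Delta^{1/2}$.

Fix a nondegenerate Gaussian law $Q=\No(\mu,\Sigma)$, with density $p_Q$ and cumulant generating function $\Lambda_Q$. Let $\tau$ be its total variation distance from the law of $Y$, and put
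\[
\omega=\max\{|E_Q\A f|:\ \deg f\le4,\ f(0)=0,\ \|f\|_*\le1\}.
\]
Since $E_Q\A e^{t^\T y}=\exp\{\Lambda_Q(t)-\Lambda(t)\}$, the derivative tensors of this function at zero, of orders one to four, have norms at most $C\omega$. The corresponding derivatives of its logarithm are fixed linear combinations of symmetrized products of at most four such tensors. The Euclidean norm is multiplicative on tensor products, and $\Lambda_Q$ is quadratic. Therefore
\begin{equation}\label{eq:omega}
|\mu|+|\Sigma-\Sigma_Y|+\Delta^{1/2}\le C(\omega+\omega^4).
\end{equation}

Let $h=\A f$ attain the maximum. Then $Eh(Y)=0$, and $Eh(Y)^4\le C$ by Lemma~\ref{lem:appell}(a) and \eqref{eq:CW}. By \eqref{eq:CW} and the Paley--Zygmund inequality, $Q(h^2\ge E_Qh^2/2)\ge c_1$ for an absolute $c_1>0$. If $\tau>c_1/2$ we are done. Otherwise this event has probability at least $c_1/2$ under the law of $Y$. Markov's inequality then gives $E_Qh^2\le C$, and so $E_Qh^4\le C$.

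Let $\mathcal H^2=\int(p_Y^{1/2}-p_Q^{1/2})^2\le\min\{2,D(Y\|Q)\}$. Two applications of Cauchy--Schwarz give
\[
\omega^2\le2\tau\int h^2|p_Y-p_Q|\le C\tau\mathcal H .
\]
If $\omega$ exceeds a small absolute constant, then $\tau\ge c$. If not, \eqref{eq:omega} and $\Sigma_Y\succeq I$ give
\[
\mathcal H^2\le D(Y\|Q)=J(Y)+D\{\No(0,\Sigma_Y)\,\|\,Q\}\le4\Delta+C\omega^2\le C\omega^2 .
\]
Hence $\tau\ge c\omega\ge c\Delta^{1/2}$. \qed

\subsection{Proof of Proposition \ref{prop:mode} and Example \ref{ex:random}}\label{app:mode}
We first record the effect of changing the weights. Given spanning vectors $g_j$ and positive weights $m_j$, let $\Delta(m)$ be the sum \eqref{eq:Delta} formed with these weights and with $\tilde K_{ij}=g_i^\T(\sum_lm_lg_lg_l^\T)^{-1}g_j$. Suppose $\max_j\tilde K_{jj}\le\nu\le1$, and write $|u|_m^2=\sum_jm_ju_j^2$. If $|u|_\infty\le\log2$, then
\begin{equation}\label{eq:pert}
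|\Delta(me^u)^{1/2}-\Delta(m)^{1/2}|\le C\{|u|_\infty\Delta(m)^{1/2}+\nu|u|_m\}.
\end{equation}
To see this, take coordinates in which $\sum_jm_jg_jg_j^\T=I$. The argument for \eqref{eq:schur} gives $|\sum_jm_j(e^{u_j}-1)g_j^{\otimes l}|^2\le4\nu^{l-1}|u|_m^2$ for $l=3,4$. Restandardizing with the new weights multiplies each tensor norm by a factor between $e^{-2|u|_\infty}$ and $e^{2|u|_\infty}$.

\begin{proof}[Proof of Proposition \ref{prop:mode}]
Let $u_j=\log(w_j/\hat w_j)$, and suppose for the moment that $|u|_\infty\le\log2$. Then $v_j\le2\hat v_j\le1/64$ if $c$ is small. By Proposition~\ref{prop:gap} and Lemma~\ref{lem:exp}, the numbers $t_j=\log w_j-a_j^\T E\eta$ satisfy $0\le t_j\le C\hat v_j$.

We have $u-t\in L$. The equation for the mode and \eqref{eq:margins} give $w-\hat w\in L^\perp$. Hence
\[
\sum_j\hat w_j(e^{u_j}-1)u_j=\sum_j\hat w_j(e^{u_j}-1)t_j,
\]
which yields $|u|_{\hat w}\le4|t|_{\hat w}\le C(k\hat v)^{1/2}$. Every $f\in L$ satisfies $|f|_\infty\le\hat v^{1/2}|f|_{\hat w}$. Applying this to $u-t$ gives
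\[
|u|_\infty\le Ck^{1/2}\hat v\le\tfrac12\log2 .
\]

To remove the provisional assumption, replace $\beta$ by $s\beta$ with $s\ge1$. The mode is unchanged, $\hat v$ becomes $\hat v/s$, and $u$ is continuous in $s$. As $s\to\infty$ the posterior concentrates at $\hat\theta$, so $u\to0$. The preceding argument shows that $|u|_\infty$ never equals $\log2$. The assumption therefore holds at $s=1$.

The weights $w$ and $\hat w$ have the same $\bar x$, so \eqref{eq:pert} with $m=\hat w$ and $g_j=x_j-\bar x$ completes the proof.
\end{proof}

\begin{proof}[Proof for Example \ref{ex:random}]
In this proof $\|\cdot\|$ and $\|\cdot\|_4$ refer to the uniform law on the cells. Let $P$ be the orthogonal projection onto $L$, let $m_j=2^{-p}B$, and put $f=P(\beta/m-1)$. The sampling expectation of $\|f\|^2$ is at most $k/N$. Let $\hat S$ be the sample second moment matrix of the vectors $(1,j)\in\R^{p+1}$. For isotropic rows with bounded sub-Gaussian norm and $N\ge p$, $\|\hat S-I\|_{\rm op}=O_P\{(p/N)^{1/2}\}$ \citep[Theorem 5.39]{Vr}. Hence
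\[
|f|_\infty\le(p+1)\|\hat S-I\|_{\rm op}=o_P(1).
\]

For $0\le t\le1$, write the fitted counts at the mode for the vector $(1-t)m+t\beta$ as $me^{u}$, with $u=u(t)\in L$. Then $u$ is continuous in $t$, $u(0)=0$, and $P(e^u-1)=tf$. If $|u|_\infty\le\log2$, taking the inner product with $u$ gives $\|u\|\le2\|f\|$. Moreover,
\[
u=tf-P(e^u-1-u),\qquad|Pg|_\infty\le(k+1)^{1/2}\|g\|\ \text{ for all }g.
\]
Bonami's inequality for polynomials of degree two gives $\|u\|_4\le3\|u\|$ \citep[Chapter 9]{OD}. Consequently
\[
|u|_\infty\le|f|_\infty+Ck^{1/2}\|f\|^2=o_P(1).
\]
By continuity in $t$, these bounds hold at $t=1$ with probability tending to one.

On that event $\hat v\le2(k+1)/B$, so $k\hat v^2=o_P(1)$. Also $|u|_m=B^{1/2}\|u\|=O_P(k^{1/2})$. Apply \eqref{eq:pert} with $g_j=a_j$ and $\nu=(k+1)/B$, noting that $\nu|u|_m=O_P(p^3/N)=o_P\{(p^3/N)^{1/2}\}$. Example~\ref{ex:bal} and the identity in \eqref{eq:plus} then give $\hat\Delta=\{1+o_P(1)\}p^3/(12N)$. Proposition~\ref{prop:mode} and \eqref{eq:mult} transfer this to $\Delta$ and to $J(\theta)$.
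\end{proof}

\subsection{Proof of Proposition \ref{prop:sat}}
In the saturated model $\eta\mapsto(\log W_j)_j$ is a linear bijection. By \eqref{eq:pois}, the $W_j$ are independent $\mathrm{Gamma}(\beta_j,1)$ variables. Hence $J(\theta)\le J(\eta)=\sum_jg(\beta_j)$, where
\[
g(b)=\tfrac12\log\{2\pi e\psi'(b)\}-\log\Gamma(b)+b\psi(b)-b
\]
and $\psi$ is the digamma function. With $t=1/b$, the enveloping property of Stirling's series and its derivatives \citep{Al} gives
\begin{gather*}
\log\Gamma(b)>(b-\tfrac12)\log b-b+\tfrac12\log(2\pi)+\frac t{12}-\frac{t^3}{360},\\
b\psi(b)<b\log b-\frac12-\frac t{12}+\frac{t^3}{120},\qquad b\psi'(b)<1+\frac t2+\frac{t^2}6 .
\end{gather*}
Thus $g(b)<t/12+t^2/48-\varphi(t)/2$, where
\[
\varphi(t)=\frac t2+\frac{t^2}{24}-\frac{t^3}{45}-\log\Big(1+\frac t2+\frac{t^2}6\Big),\qquad\varphi'(t)=\frac{t^2(21-7t-4t^2)}{360(1+t/2+t^2/6)} .
\]
On $[0,2]$ the function $\varphi$ increases and then decreases. Since $\varphi(0)=0$ and $\varphi(2)=89/90-\log(8/3)>0$, it is nonnegative there. Finally, $t/12+t^2/48\le t/8$ for $0\le t\le2$. \qed

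\begin{thebibliography}{99}
\bibitem[Aida and Stroock(1994)]{AS94} Aida, S. and Stroock, D. (1994). Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.} \textbf{1}, 75--86.
\bibitem[Aitchison and Shen(1980)]{AS80} Aitchison, J. and Shen, S. M. (1980). Logistic-normal distributions: some properties and uses. \emph{Biometrika} \textbf{67}, 261--272.
\bibitem[Alzer(1997)]{Al} Alzer, H. (1997). On some inequalities for the gamma and psi functions. \emph{Math. Comp.} \textbf{66}, 373--389.
\bibitem[Bakry et al.(2014)]{BGL} Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\bibitem[Balasubramanian and Kasiviswanathan(2026)]{BK} Balasubramanian, K. and Kasiviswanathan, S. (2026). A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728.
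\bibitem[Bizeul et al.(2026)]{BKL} Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.
\bibitem[Bobkov et al.(2013)]{BCG} Bobkov, S. G., Chistyakov, G. P. and G\"otze, F. (2013). Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem. \emph{Ann. Probab.} \textbf{41}, 2479--2512.
\bibitem[Brascamp and Lieb(1976)]{BL} Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} \textbf{22}, 366--389.
\bibitem[Carbery and Wright(2001)]{CW} Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} \textbf{8}, 233--248.
\bibitem[Cattiaux and Guillin(2022)]{CG} Cattiaux, P. and Guillin, A. (2022). A journey with the integrated $\Gamma_2$ criterion and its weak forms. arXiv:2201.07475.
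\bibitem[Diaconis and Ylvisaker(1979)]{DY} Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. \emph{Ann. Statist.} \textbf{7}, 269--281.
\bibitem[Fischer et al.(2022)]{FGRS} Fischer, A., Gaunt, R. E., Reinert, G. and Swan, Y. (2022). Normal approximation for the posterior in exponential families. arXiv:2209.08806.
\bibitem[Ghosal(2000)]{Gh} Ghosal, S. (2000). Asymptotic normality of posterior distributions for exponential families when the number of parameters tends to infinity. \emph{J. Multivariate Anal.} \textbf{74}, 49--68.
\bibitem[Johndrow and Bhattacharya(2018)]{JB} Johndrow, J. E. and Bhattacharya, A. (2018). Optimal Gaussian approximations to the posterior for log-linear models with Diaconis--Ylvisaker priors. \emph{Bayesian Anal.} \textbf{13}, 201--223. arXiv:1511.00764.
\bibitem[Jones and Sibson(1987)]{JS} Jones, M. C. and Sibson, R. (1987). What is projection pursuit? \emph{J. R. Statist. Soc. A} \textbf{150}, 1--37.
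\bibitem[Kasprzak et al.(2022)]{KGB} Kasprzak, M. J., Giordano, R. and Broderick, T. (2022). How good is your Laplace approximation of the Bayesian posterior? Finite-sample computable error bounds for a variety of useful divergences. arXiv:2209.14992.
\bibitem[Katsevich(2023a)]{Ka} Katsevich, A. (2023a). The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction. arXiv:2306.07262.
\bibitem[Katsevich(2023b)]{Kb} Katsevich, A. (2023b). Improved dimension dependence in the Bernstein--von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.
\bibitem[Katsevich and Katsevich(2026)]{KK} Katsevich, A. and Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.
\bibitem[Katsevich and Rigollet(2023)]{KR} Katsevich, A. and Rigollet, P. (2023). On the approximation accuracy of Gaussian variational inference. arXiv:2301.02168.
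\bibitem[Klartag(2023)]{Kl} Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, Paper 4.
\bibitem[Massam et al.(2009)]{MLD} Massam, H., Liu, J. and Dobra, A. (2009). A conjugate prior for discrete hierarchical log-linear models. \emph{Ann. Statist.} \textbf{37}, 3431--3467.
\bibitem[O'Donnell(2014)]{OD} O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\bibitem[Vershynin(2012)]{Vr} Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, 210--268. Cambridge University Press.
\bibitem[Veysseire(2010)]{Ve} Veysseire, L. (2010). A harmonic mean bound for the spectral gap of the Laplacian on Riemannian manifolds. \emph{C. R. Math. Acad. Sci. Paris} \textbf{348}, 1319--1322.
\end{thebibliography}
\end{document}
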